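\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf Optimal estimates of the Lipschitz modulus for group Lasso and nuclear norm minimization problems}
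\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-0.5in}

{\small\noindent{\bf Abstract.} For least-squares problems regularized by the $\ell_1/\ell_2$ norm or the nuclear norm, Nghia proved that Lipschitz stability is equivalent to the positivity of a restricted singular value $\sigma$. We determine how far this criterion can be made quantitative. If $\sigma>0$, the local Lipschitz modulus $L$ with respect to the observation satisfies $1\le\sigma L\le K(\rho)=(2+\rho)/(2\sqrt{1+\rho})$, where $\rho$ is an explicit ratio of signal size to regularization. For each fixed $\rho_0>0$ and instances with $\rho\le\rho_0$, it is NP-hard to distinguish $\sigma L$ near $1$ from $\sigma L$ near $K(\rho_0)$, even when the exact solution is given. Thus, unless ${\rm P}={\rm NP}$, $K(\rho_0)$ is the exact threshold for approximating the modulus in polynomial time. For the group Lasso, this holds with groups of size at most two and a condition number independent of the dimension. We also prove Nghia's conjecture on the quadratic growth constant of the nuclear norm.}

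\section{Introduction}

A group-sparse vector or a low-rank matrix is commonly estimated from a linear observation $b\in\R^m$ by solving
\begin{equation}\label{P}
\min_{x\in\XX}\quad\frac1{2\mu}\|\Phi x-b\|^2+g(x),
\end{equation}
where $\Phi:\XX\to\R^m$ is linear and $\mu>0$. Throughout the paper, $g$ is either the $\ell_1/\ell_2$ norm $\sum_{J\in\mathcal J}\|x_J\|$ for a partition $\mathcal J$ of the coordinates (the {\em group Lasso}) or the nuclear norm $\|\cdot\|_*$. Let $S(b,\mu)$ be the solution set of \eqref{P}. Fix $\ox\in S(\bar b,\bar\mu)$ and put
\[
\oy=\frac1{\bar\mu}\Phi^*(\bar b-\Phi\ox)\in\partial g(\ox),\qquad \VV={\rm span}\,(\partial g)^{-1}(\oy).
\]
Nghia \cite{N24} proved that $S$ is single-valued and Lipschitz continuous around $(\bar b,\bar\mu)$ exactly when $\Ker\Phi\cap\VV=\{0\}$. Stability is therefore decided by a rank computation, in which the curvature of $g$ plays no part. He left two quantitative questions open. One is to compute the Lipschitz modulus \cite[Section~5]{N24}. The other is a conjecture on the constant in his quadratic growth inequality for the nuclear norm \cite[Remark~4.3]{N24}.

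Our main subject is the first question, that is, the relation between
\begin{equation}\label{Ls}
L=\limsup_{\substack{b,b'\to\bar b\\ b\ne b'}}\frac{\|S(b,\bar\mu)-S(b',\bar\mu)\|}{\|b-b'\|}\qquad\mbox{and}\qquad \sigma=\min_{w\in\VV,\ \|w\|=1}\|\Phi w\|.
\end{equation}
We always assume $\VV\ne\{0\}$, since otherwise $S$ vanishes near $(\bar b,\bar\mu)$.

Explicit upper bounds on the modulus were obtained for the Lasso by Berk, Brugiapaglia and Hoheisel \cite{BBH23}. Smulansky, Hoheisel and Nghia \cite{SHN26} recently gave bounds for polyhedral support functions composed with linear maps and for piecewise linear-quadratic penalties. For nonpolyhedral regularizers, Cui, Hoheisel, Nghia and Sun \cite{CHNS24} extended the qualitative criterion to functions with $\mathcal C^2$-cone reducible conjugates, and Vaiter et al.\ \cite{VDFPD17} differentiated the solution outside an exceptional set of observations. We know of no earlier sharp comparison of $L$ and $\sigma$ for nonpolyhedral $g$.

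There are also hardness results for related quantities. Tun\c cel \cite{T99} showed that the condition measure of Vavasis and Ye is NP-hard to approximate within an exponential factor. Li, Liu and You \cite{LLY26} proved APX-hardness for Lipschitz constants of multi-parametric quadratic programs. Everink, Dong and Andersen \cite{EDA24} proved that verifying well-posedness of $\ell_1$-regularized regression for all observations is coNP-hard. Our question is local, and it concerns a problem whose solution and stability are already known.

\medskip
{\bf Our contributions.} Let $s_1(X)\ge s_2(X)\ge\cdots$ denote the singular values of $X$. In the nuclear norm case, let $\gamma$ be the largest singular value of $\oy$ below $1$, with $\gamma=0$ if there is none. Define
\begin{equation}\label{rho}
\ell=\begin{cases}\max\{\|\ox_J\|\mid J\in\mathcal J,\ |J|\ge2\}&\mbox{for the group Lasso},\\ s_1(\ox)/(1-\gamma)&\mbox{for the nuclear norm},\end{cases}
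\qquad\quad \rho=\frac{\ell\,\|\Phi\|^2}{\bar\mu},
\end{equation}
where $\max\emptyset=0$. Theorem~\ref{Est} shows that, whenever $\sigma>0$,
\begin{equation}\label{Main}
\frac1\sigma\le L\le\frac{K(\rho)}\sigma\qquad\mbox{with}\qquad K(\rho)=\frac{2+\rho}{2\sqrt{1+\rho}}.
\end{equation}

Our main result is a matching lower bound. Fix rational numbers $\rho_0>0$ and $\ve>0$, with $\ve$ small. For either regularizer, it is NP-hard to distinguish instances with $\rho\le\rho_0$ and $\sigma L\le1+\ve$ from instances with $\rho\le\rho_0$ and $\sigma L\ge K(\rho_0)-\ve$ (Theorems~\ref{HardG} and \ref{HardN}). This holds although $\ox$ is part of the input and $\Phi$ is injective. The condition number of $\Phi$ is bounded in terms of $\rho_0$ and $\ve$ for the group Lasso, and by a polynomial in the dimension for the nuclear norm. Hence, unless ${\rm P}={\rm NP}$, no polynomial-time method improves the worst-case ratio $K(\rho_0)$ by a constant, whatever second-order information it uses. The Lasso has $\rho=0$ and $L=1/\sigma$, and the hardness appears as soon as groups of size two are allowed.

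For the group Lasso, we encode a Boolean formula in the choice of coordinates that enter the support. For the nuclear norm, the entering singular vectors can rotate, so there is a continuum of choices. We recover a discrete problem by placing the encoding on the antidiagonal of a matrix. Finally, Theorem~\ref{Growth} answers the second question: the conjectured inequality is true and its constant is optimal.

\section{Preliminaries}

Elements of $\XX$ carry the Euclidean (Frobenius) norm, and linear operators carry the operator norm. Matrices in $\XX$ have size $n_1\times n_2$ with $n_1\le n_2$. For a subgradient $y$ of $g$, the set $(\partial g)^{-1}(y)$ is a convex cone. For the group Lasso, it consists of all $x$ with $x_J\in\R_+y_J$ if $\|y_J\|=1$ and $x_J=0$ otherwise. For the nuclear norm,
\begin{equation}\label{cone}
(\partial g)^{-1}(y)=U\begin{pmatrix}\mathbb S^p_+&0\\0&0\end{pmatrix}V^T,
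\end{equation}
where $p$ is the number of singular values of $y$ equal to $1$ and $(U,V)$ comes from any ordered singular value decomposition (SVD) of $y$; see \cite[Lemma~4.1]{N24}.

\begin{Theorem}[Lipschitz stability, {\cite[Theorems~3.13 and 4.7]{N24}}]\label{Ngh}
The mapping $S$ is single-valued and Lipschitz continuous around $(\bar b,\bar\mu)$ if and only if $\sigma>0$.
\end{Theorem}

Let $\prox$ be the proximal mapping of $g$, so that $y\in\partial g(x)$ if and only if $x=\prox(x+y)$. Call $z\in\XX$ {\em regular} if none of its block norms, respectively singular values, equals $1$. The mapping $\prox$ is $\mathcal C^1$ near a regular point $z$. For the group Lasso, $\nabla\prox(z)$ is block diagonal. Its $J$th block is $0$ if $\|z_J\|<1$. Otherwise that block has eigenvalue $1$ on $\R z_J$ and eigenvalue $1-1/\|z_J\|$ on $z_J^\perp$.

For the nuclear norm, let $u_i,v_j$ be the columns of $U,V$ in an ordered SVD of $z$, and put $s_i=s_i(z)$ and $t_i=\max\{s_i-1,0\}$. Then $\nabla\prox(z)$ has the following orthogonal eigenbasis:
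\begin{equation}\label{eig}
\begin{array}{lll}
u_iv_j^T+u_jv_i^T\quad&(i\le j\le n_1)\quad&\mbox{with eigenvalue }(t_i-t_j)/(s_i-s_j),\\[2pt]
u_iv_j^T-u_jv_i^T&(i<j\le n_1)&\mbox{with eigenvalue }(t_i+t_j)/(s_i+s_j),\\[2pt]
u_iv_j^T&(i\le n_1<j)&\mbox{with eigenvalue }t_i/s_i.
\end{array}
\end{equation}
A quotient $0/0$ is read as $1$ if $s_i>1$ and as $0$ if $s_i<1$. This is the Daleckii--Krein formula \cite[Theorem~V.3.3]{B97} applied to the symmetric dilation of $z$; see also \cite{CST13}.

Let $\PP$ be the set of all limits of $\nabla\prox(z_k)$ along regular points $z_k\to\bar z:=\ox+\oy$, and let
\[
\Gamma=\{(w,\eta)\in\XX\times\XX\mid w=P(w+\eta)\ \mbox{ for some }P\in\PP\}.
\]
Limiting Jacobians of this kind are a standard tool; see, e.g., \cite{GO22,S06}.

\begin{Lemma}[Structure of limiting Jacobians]\label{Str}
Every $P\in\PP$ is self-adjoint, satisfies $0\preceq P\preceq I$, and leaves $\VV$ invariant. Its eigenvalues on $\VV^\perp$ are at most $\ell/(1+\ell)$. Consequently, if $(v+h,\eta)\in\Gamma$ with $v\in\VV$ and $h\in\VV^\perp$, then
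\begin{equation}\label{mono}
\la v,\eta\ra\ge0\qquad\mbox{and}\qquad \ell\la h,\eta\ra\ge\|h\|^2.
\end{equation}
\end{Lemma}
\begin{proof}
For the group Lasso, the $J$th block of $P$ is $0$ if $\|\oy_J\|<1$. It is $0$ or $\oy_J\oy_J^T$ if $\|\oy_J\|=1$ and $\ox_J=0$. If $\ox_J\ne0$, it has eigenvalue $1$ on $\R\oy_J$ and eigenvalue $\|\ox_J\|/(1+\|\ox_J\|)$ on $\oy_J^\perp$. The assertions on $P$ follow.

For the nuclear norm, pass to a subsequence along which the singular vectors of $z_k$ and the eigenvalues in \eqref{eig} converge. The limiting vectors give an ordered SVD of $\bar z$, and hence of $\ox=\prox(\bar z)$ and of $\oy$. Thus $P$ has an eigenbasis of the form \eqref{eig}. By \eqref{cone}, $\VV$ is spanned by the eigenvectors in the first line with $j\le p$. Consider any other eigenvector. If $i>p$, its eigenvalue is $0$. If $i\le p$, the denominator in \eqref{eig} has a positive limit, so the formula holds at $\bar z$. In the first line it gives $t_i/(t_i+1-s_j)$, and $t_i\le\ell(1-\gamma)\le\ell(1-s_j)$. In the other two lines we use $t_k\le\frac\ell{1+\ell}s_k$ for all $k$.

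In an orthonormal eigenbasis of $P$ adapted to $\VV\oplus\VV^\perp$, the relation $w=P(w+\eta)$ reads $(1-\lambda_i)w_i=\lambda_i\eta_i$. This gives \eqref{mono}.
\end{proof}

\begin{Lemma}[The modulus via limiting Jacobians]\label{Mod}
If $\sigma>0$, then
\begin{equation}\label{sup}
\frac1\sigma\le L\le\sup\big\{\|w\|\ \big|\ r\in\R^m,\ (w,\Phi^*r/\bar\mu)\in\Gamma,\ \|\Phi w+r\|\le1\big\}.
\end{equation}
The second inequality is an equality when $\Phi$ is injective.
\end{Lemma}
\begin{proof}
By Theorem~\ref{Ngh}, $x(b)=S(b,\bar\mu)$ is Lipschitz on an open ball $O$ around $\bar b$. Put $y(b)=\Phi^*(b-\Phi x(b))/\bar\mu$ and $z(b)=x(b)+y(b)$. We use the perturbation from the proofs of Theorem~\ref{Ngh} in \cite{N24}. For $b\in O$ and small $u\in(\partial g)^{-1}(y(b))$, the optimality condition gives
\[
x(b+\Phi u)=x(b)+u\qquad\mbox{and}\qquad y(b+\Phi u)=y(b).
\]
Every element of $\VV$ is a difference of two elements of the cone $(\partial g)^{-1}(\oy)$, so $L\ge1/\sigma$. Moreover, $z(b+\Phi u)$ is regular when $u$ lies in the relative interior of $(\partial g)^{-1}(y(b))$. Hence the semialgebraic set of $b\in O$ with nonregular $z(b)$ has empty interior, and so has measure zero.

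The Lipschitz constant of $x(\cdot)$ on a ball is the essential supremum of $\|\nabla x\|$ there. We can thus find points of differentiability $b_k\to\bar b$ with $z(b_k)$ regular, and unit vectors $d_k$, such that $w_k=\nabla x(b_k)d_k$ satisfies $\|w_k\|\to L$. Differentiating $x(b)=\prox(z(b))$ gives
\[
w_k=\nabla\prox(z(b_k))(w_k+\Phi^*r_k/\bar\mu)\qquad\mbox{with}\quad r_k=d_k-\Phi w_k.
\]
Passing to a convergent subsequence proves \eqref{sup}.

Now let $\Phi$ be injective and put $G=\Phi^*\Phi/\bar\mu$. The point $z(b)$ solves
\begin{equation}\label{normal}
G\prox(z)+z-\prox(z)=\Phi^*b/\bar\mu.
\end{equation}
For $0\preceq P\preceq I$, the operator $M_P=GP+I-P$ is invertible. Indeed, pairing $M_Pu=0$ with $Pu$ gives $Pu=0$, and then $u=0$. Let $P=\lim P_k$, where $P_k=\nabla\prox(z_k)$ and the regular points $z_k$ tend to $\bar z$. We have $z_k=z(b_k)$ for
\[
b_k=\bar b+\Phi(\prox(z_k)-\ox)+\Phi G^{-1}(z_k-\prox(z_k)-\oy)\to\bar b.
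\]
The inverse function theorem applied to \eqref{normal} yields $\nabla x(b_k)=P_kM_{P_k}^{-1}\Phi^*/\bar\mu$. Hence $L\ge\|PM_P^{-1}\Phi^*\|/\bar\mu$. If $w=Pu$ with $u=w+\Phi^*r/\bar\mu$, then $M_Pu=\Phi^*(\Phi w+r)/\bar\mu$. Therefore $\|w\|\le L\|\Phi w+r\|$.
\end{proof}

\section{Geometric estimates of the Lipschitz modulus}

Eliminating the directions in which $g$ is curved leads to a weighted least-squares problem whose weights lie between $1$ and $1+\rho$. The number $K(\rho)^2$ is the classical Kantorovich constant of that interval \cite[Section~7.4]{HJ13}. The following proof is direct, and it also controls the curved directions. We will use that $K$ is increasing and $1$-Lipschitz on $\R_+$, and that
\[
K(\rho)^2-1=\frac{\rho^2}{4(1+\rho)},\qquad \max\{1,\rho/4\}\le K(\rho)^2\le1+\rho.
\]

\begin{Theorem}[Two-sided estimate]\label{Est}
Let $g$ be the $\ell_1/\ell_2$ norm or the nuclear norm. If $\sigma>0$, then $1\le\sigma L\le K(\rho)$.
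\end{Theorem}
\begin{proof}
The lower bound is in Lemma~\ref{Mod}. Replacing $(\Phi,\bar b,\bar\mu)$ by $(t\Phi,t\bar b,t^2\bar\mu)$ with $t>0$ changes neither $\rho$ nor $\sigma L$, so we assume $\|\Phi\|=1$. Let $(w,\Phi^*r/\bar\mu)\in\Gamma$ and write $w=v+h$ with $v\in\VV$ and $h\in\VV^\perp$. Put $d=\Phi w+r$ and $K=K(\rho)$. By \eqref{mono},
\begin{equation}\label{two}
\la\Phi v,r\ra\ge0\qquad\mbox{and}\qquad\rho\la\Phi h,r\ra\ge\|h\|^2.
\end{equation}
By Lemma~\ref{Mod}, it suffices to prove $\sigma\|w\|\le K\|d\|$.

{\bf Case I:} $\la\Phi v,\Phi h\ra\ge0$. This includes $\rho=0$, for which $h=0$. We have
\[
\|d\|^2\ge\|\Phi v\|^2+\|\Phi h+r\|^2\ge\sigma^2\|v\|^2+4\la\Phi h,r\ra.
\]
Since $K^2\ge\max\{1,\rho/4\}$ and $\sigma\le1$, it follows that $K^2\|d\|^2\ge\sigma^2\|v\|^2+\|h\|^2\ge\sigma^2\|w\|^2$.

{\bf Case II:} $\la\Phi v,\Phi h\ra<0$. Write
\[
\Phi v/\|v\|=\alpha e,\qquad \Phi h/\|h\|=-\beta e+q,\qquad d=d_1e+d',
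\]
where $\|e\|=1$, $\sigma\le\alpha\le1$, $\beta>0$, and $q,d'\perp e$. Put $s=\|q\|$. As $\|\Phi\|=1$, the matrix $A=\left(\begin{smallmatrix}\alpha&-\beta\\0&s\end{smallmatrix}\right)$ is a contraction. The inequality $\det(I-A^TA)\ge0$ reads
\begin{equation}\label{contr}
\beta^2\le(1-\alpha^2)(1-s^2).
\end{equation}
By \eqref{two}, $\la e,r\ra\ge0$ and $\la q,r\ra\ge\|h\|/\rho$. Hence $s\|d'\|\ge\la q,d\ra\ge(s^2+1/\rho)\|h\|$ and $d_1\ge\alpha\|v\|-\beta\|h\|$. With $\theta=\rho s/(1+\rho s^2)$, we obtain
\[
\|h\|\le\theta\|d'\|\qquad\mbox{and}\qquad\alpha\|v\|\le|d_1|+\beta\theta\|d'\|.
\]
The arithmetic-geometric mean inequality gives $\theta^2\le\rho/4\le K^2$. It also gives
\[
(1+\rho s^2)^2=\big((1-s^2)+(1+\rho)s^2\big)^2\ge4(1+\rho)s^2(1-s^2),
\]
so $(1-s^2)\theta^2\le K^2-1$. By \eqref{contr}, $\beta^2\theta^2\le(1-\alpha^2)(K^2-1)$. The Cauchy--Schwarz inequality now yields
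\[
\sigma^2\|w\|^2\le\alpha^2\|v\|^2+\alpha^2\|h\|^2\le K^2d_1^2+\Big(\frac{K^2}{K^2-1}\beta^2\theta^2+\alpha^2\theta^2\Big)\|d'\|^2\le K^2\|d\|^2.\qedhere
\]
\end{proof}

\section{Optimality of the estimates for group Lasso problems}

An {\em instance} consists of a partition or a matrix format, together with rational data $(\Phi,\bar b,\bar\mu,\ox)$ such that $\ox\in S(\bar b,\bar\mu)$ and $\sigma>0$. A {\em formula} is a conjunction of clauses, each a disjunction of three literals. We call it {\em far} (from satisfiable) if every assignment violates at least one tenth of its clauses. By H\aa stad's theorem \cite[Theorem~6.5]{H01}, it is NP-hard to distinguish satisfiable formulas from far ones. After repeating all clauses equally often, we may assume that their number is a perfect square $q^2$.

We first turn a formula into a complementarity problem on two orthogonal subspaces.

\begin{Lemma}[Formulas and orthogonal subspaces]\label{Core}
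From a formula with $q^2$ clauses one can compute in polynomial time a rational subspace $E_0\subset\R^N$, $N=7q^2$, and rational vectors $a_0,a_0'\in\R^N$ of norm at most $1$ with the following properties.
\begin{itemize}
\item[{\bf(i)}] Some $\xi\in E_0$ satisfies $\la a_0,\xi\ra=1$ and $\|\xi\|\le5$.
\item[{\bf(ii)}] If the formula is satisfiable, there are $\xi$ as in {\bf(i)} and $\eta\in E_0^\perp$ with disjoint supports such that $\la a_0',\eta\ra=1$ and $\|\eta\|\le5$.
\item[{\bf(iii)}] If the formula is far, then $|\la a_0,\xi\ra\la a_0',\eta\ra|\le5\sum_j|\xi_j\eta_j|$ for all $\xi\in E_0$ and $\eta\in E_0^\perp$.
\end{itemize}
\end{Lemma}
\begin{proof}
Take a real variable $x_i$ for each Boolean variable, a variable $z_k$ for each clause, and one more variable $t$. The literals of clause $k$ define linear forms $u_{k1},u_{k2},u_{k3}$, where a literal on the $i$th variable gives $x_i$, or $-x_i$ if it is negated. Let $\Lambda(t,x,z)\in\R^N$ have, for each $k$, the seven coordinates
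\[
t,\qquad t-u_{kj}\quad(j=1,2,3),\qquad u_{kj}-z_k\quad(j=1,2,3).
\]
Put $E_0=\{\Lambda(t,x,z)\mid\sum_k(t-z_k)=0\}$. Let $a_0$ equal $1/q$ on the coordinates of the first kind, let $a_0'$ equal $1/(2q)$ on those of the third kind, and let both vanish elsewhere.

For any sign vector $x$, the vector $\xi=\Lambda(1,x,\mathbf1)/q$ satisfies {\bf(i)}. If $x$ is a satisfying assignment, choose in each clause an index $j$ with $u_{kj}=1$. The coordinates $t-u_{kj}$ and $u_{kj}-z_k$ of $\xi$ then vanish. Let $\eta$ equal $2/q$ on these coordinates and $0$ elsewhere. Then $\la\eta,\Lambda(t,x,z)\ra=\frac2q\sum_k(t-z_k)$ identically, $\la a_0',\eta\ra=1$, and $\|\eta\|^2=8$. This proves {\bf(ii)}.

For {\bf(iii)}, let $\eta\in E_0^\perp$. There is $\lambda\in\R$ such that
\begin{equation}\label{lam}
\la\eta,\Lambda(t,x,z)\ra=\lambda\sum_k(t-z_k)\qquad\mbox{for all }(t,x,z).
\end{equation}
Evaluating at $(0,0,-\mathbf1)$ gives $\la a_0',\eta\ra=\lambda q/2$. Let $\xi=\Lambda(t,x,z)\in E_0$, so that $\la a_0,\xi\ra=tq$. The claim is trivial for $t=0$, so by homogeneity we may assume $t=1$. Let $\chi$ be the projection of $\R$ onto $[-1,1]$, and define
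\[
\tilde x_i=\chi(x_i),\qquad\tilde z_k=\chi\big(\min\{z_k,\max_ju_{kj}(x)\}\big),\qquad\tilde\xi=\Lambda(1,\tilde x,\tilde z).
\]
The map $\chi$ is odd and nonexpansive and fixes $1$. Truncation at $\max_ju_{kj}(x)$ is nonexpansive and fixes each $u_{kj}(x)$. Hence $|\tilde\xi_j|\le|\xi_j|$ for every coordinate $j$.

Declare the $i$th variable true when $x_i>0$. At least $q^2/10$ clauses are violated, and each of them has $\tilde z_k\le0$. All clauses have $\tilde z_k\le1$. By \eqref{lam},
\[
|\lambda|q^2/10\le|\la\eta,\tilde\xi\ra|\le\sum_j|\xi_j\eta_j|.
\]
Since $|\la a_0,\xi\ra\la a_0',\eta\ra|=|\lambda|q^2/2$, this proves {\bf(iii)}.
\end{proof}

The next definition collects what the reduction needs from the regularizer. Note that $\VV$, $\ell$ and $\PP$ depend only on $g$ and $(\ox,\oy)$.

\begin{Definition}[Model of a formula]\label{Model}
A {\em model} of a formula with parameter $\ell>0$ and integer constant $C\ge1$ consists of a rational pair $\ox$, $\oy\in\partial g(\ox)$ having this value of $\ell$ in \eqref{rho}, a splitting of the coordinates
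\[
\XX=\R^2\times\R^n\times\R^{n+2}\times\R^{n'},
\]
a rational subspace $E\subset\R^n$, and rational vectors $a,a'\in\R^n$ of norm at most $1$. We write $\Pi,\Pi^\perp$ for the orthogonal projections onto $E,E^\perp$ and require the following.
\begin{itemize}
\item[{\bf(M1)}] The first two factors lie in $\VV$ and the third lies in $\VV^\perp$. Every $P\in\PP$ has the form $\Diag(I,P_0,\frac\ell{1+\ell}I,P_1)$. We denote by $\Gamma_0$ the set of pairs $(\xi,\eta)$ such that $\xi=P_0(\xi+t\eta)$ for some $P\in\PP$ and $t>0$.
\item[{\bf(M2)}] Some $\xi^\circ\in E$ satisfies $\la a,\xi^\circ\ra=1$ and $\|\xi^\circ\|\le8$. If the formula is satisfiable, $\xi^\circ$ can be chosen together with $\eta^\circ\in E^\perp$ and $P\in\PP$ so that $\la a',\eta^\circ\ra=1$, $\|\eta^\circ\|\le8$, $P_0\xi^\circ=\xi^\circ$ and $P_0\eta^\circ=0$.
\item[{\bf(M3)}] Suppose that the formula is far and $\omega\in(0,1]$. If $(\xi,\eta)\in\Gamma_0$ satisfies $\|\Pi\xi\|,\|\Pi^\perp\eta\|\le1$ and $\|\Pi^\perp\xi\|,\|\Pi\eta\|\le\omega$, then $|\la a,\Pi\xi\ra\la a',\Pi^\perp\eta\ra|\le C\sqrt\omega$.
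\end{itemize}
\end{Definition}

The set $\Gamma_0$ is invariant under separate positive scalings of $\xi$ and $\eta$, and $\la\xi,\eta\ra\ge0$ on it.

Let $\rho_0>0$ and $\ve\in(0,1)$ be rational. Put $\delta=\ve/(50(1+\rho_0)^2)$ and choose $\ell$ so that
\begin{equation}\label{ell}
(1-8\delta)\rho_0\le\ell\le(1-4\delta)\rho_0,\qquad s:=(\ell+2)^{-1/2}\in\mathbb Q,\qquad c:=(1-s^2)^{1/2}\in\mathbb Q.
\end{equation}
Such an $\ell$ is found in polynomial time by writing $s=2t/(1+t^2)$ and bisecting in $t\in(0,1)$. We have
\begin{equation}\label{sc}
s<c,\qquad\ell s^2=c^2-s^2,\qquad2sc=1/K(\ell).
\end{equation}

\begin{Theorem}[From models to instances]\label{Red}
Given $\rho_0,\ve,\ell$ as above and a model with parameter $\ell$ and constant $C$, one can compute in polynomial time an instance with $\rho\le\rho_0$ such that $\Phi$ is injective with condition number at most $2^{12}C^4\delta^{-19}$, and
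\begin{equation}\label{gap}
\sigma L\ge K(\rho_0)-\ve\ \mbox{ if the formula is satisfiable},\qquad\sigma L\le1+\ve\ \mbox{ if it is far}.
\end{equation}
\end{Theorem}
\begin{proof}
Replacing $a,a'$ by $\Pi a,\Pi^\perp a'$, we may assume $a\in E$ and $a'\in E^\perp$. Put
\[
R=8C^2\delta^{-8},\qquad\tau=\frac\delta{4R}\le\frac{\delta^2}2,\qquad\nu=(1+\ell)\delta\le\frac\ve{50}.
\]

{\bf Step 1: an auxiliary operator.} Let $e=(1,0)$, $f=(s,c)$ and $f'=(c,-s)$. Write $v\in\R^2$ as $v=\alpha(v)e+\beta(v)f$. The functionals $\alpha(v)=\la v,f'\ra/c$ and $\beta(v)=v_2/c$ have norm at most $\sqrt2$. Define $T:\R^2\times\R^n\to\R^2\times\R\times\R^n$ by
\[
T(v,\xi)=\Big(v,\ \ R\big(\alpha(v)-\la a,\xi\ra\big),\ \ \delta\Pi\xi+R\Pi^\perp\xi-\delta^{-1}\beta(v)a'\Big).
\]
Then $\|T\|\le4R$ and $T(e,\xi^\circ)=(e,0,\delta\xi^\circ)$. If $\|T(v,\xi)\|\le1$, then
\begin{equation}\label{Tb}
\|\Pi\xi\|\le\frac1\delta,\qquad\|\Pi^\perp\xi\|\le\frac2{\delta R},\qquad\|\xi\|\le\frac2\delta,\qquad|\alpha(v)-\la a,\xi\ra|\le\frac1R.
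\end{equation}
For $r=(r_0,r_1,r_2)\in\R^2\times\R\times\R^n$, the equation $T^*r=(0,\eta)$ is equivalent to
\begin{equation}\label{Ts}
\la r_0,e\ra=-Rr_1,\qquad\la r_0,f\ra=\delta^{-1}\la a',r_2\ra,\qquad\eta=\la r_0,e\ra a+\delta\Pi r_2+R\Pi^\perp r_2.
\end{equation}

We claim that, for a far formula,
\begin{equation}\label{sw}
|\alpha(v)\la r_0,f\ra|\le\delta^2\|T(v,\xi)\|\,\|r\|\qquad\mbox{whenever }\ T^*r=(0,\eta)\ \mbox{ and }\ (\xi,\eta)\in\Gamma_0.
\end{equation}
By homogeneity, it suffices to bound the left side by $\delta^2$ when $\|T(v,\xi)\|,\|r\|\le1$. In that case \eqref{Ts} gives $\|\Pi\eta\|\le2$, $\|\Pi^\perp\eta\|\le R$ and $\la a',\eta\ra=\delta R\la r_0,f\ra$. In view of \eqref{Tb}, we may apply {\bf(M3)} to $(\delta\xi,\eta/R)$ with $\omega=2/R$. This yields
\[
\delta^2|\la a,\xi\ra\la r_0,f\ra|\le C\sqrt{2/R}=\delta^4/2.
\]
Hence $|\alpha(v)\la r_0,f\ra|\le\delta^2/2+1/R\le\delta^2$, which proves \eqref{sw}.

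{\bf Step 2: the instance.} For $h=(h_0,h_1,h_2)\in\R\times\R\times\R^n$, let $\Psi h=(h_0f',h_1,h_2)$. This is an isometry onto the orthogonal complement of $(f,0,0)$. Therefore
\[
W:=I+\ell\,\Psi\Psi^*\qquad\mbox{satisfies}\qquad Wr=(1+\ell)r-\ell\la r_0,f\ra(f,0,0).
\]
For $w=(v,\xi,h,u)\in\XX$, define
\[
\Phi w=(\zeta+\Psi h,\ \delta h,\ u),\qquad\mbox{where}\quad\zeta=T(\tau^2v,\tau\xi).
\]
The first component of $\zeta$ is $\zeta_0=\tau^2v$. We have $\|\Phi\|\le1+2\delta$. If $\|\Phi w\|\le1$, then $\|h\|\le1/\delta$ and $\|u\|\le1$, while $\tau\|\xi\|\le2\|\zeta\|/\delta$ by \eqref{Tb}. Thus
\begin{equation}\label{wb}
\tau^2\|w\|\le\|\zeta_0\|+\delta\|\zeta\|+\delta\qquad\mbox{whenever }\|\Phi w\|\le1.
\end{equation}
Here $\|\zeta\|\le1+1/\delta$, so the right side is at most $2/\delta$. Hence $\Phi$ is injective, with condition number at most $4/(\delta\tau^2)=2^{12}C^4\delta^{-19}$.

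Set $\bar\mu=1$ and $\bar b=\Phi\ox+\Phi(\Phi^*\Phi)^{-1}\oy$. Then $\ox$ solves \eqref{P} with subgradient $\oy$, and $\rho\le\ell(1+2\delta)^2\le\rho_0$. All these data are rational and computable in polynomial time.

If $w\in\VV$ and $\|\Phi w\|\le1$, then $h=0$ and $\|\zeta\|\le1$, so \eqref{wb} gives $\tau^2\|w\|\le1+2\delta$. On the other hand, $w=(e/\tau^2,\xi^\circ/\tau,0,0)\in\VV$ has $\|\Phi w\|\le1+8\delta$. It follows that
\begin{equation}\label{sig}
\tau^2/(1+2\nu)\le\sigma\le\tau^2(1+8\nu).
\end{equation}

Let $\hat r=(r,r',r'')$ be split in the same way as $\Phi w$. By {\bf(M1)}, $(w,\Phi^*\hat r)\in\Gamma$ if and only if, for some $P\in\PP$ and $\eta\in\R^n$,
\begin{equation}\label{sys}
T^*r=(0,\eta),\qquad\xi=P_0(\xi+\tau\eta),\qquad h=\ell(\Psi^*r+\delta r'),\qquad u=P_1(u+r'').
\end{equation}
In this case
\begin{equation}\label{d}
\Phi w+\hat r=(\zeta+Wr+\ell\delta\Psi r',\ \ \delta h+r',\ \ u+r'').
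\end{equation}

{\bf Step 3: satisfiable formulas.} Take $\xi^\circ,\eta^\circ,P$ from {\bf(M2)}. Put $\theta=s(c^2-s^2)/c\in(0,1)$ and
\[
r=\theta\big((0,1),\,0,\,c\delta\eta^\circ\big),\qquad\hat r=(r,0,0),\qquad w=(e/\tau^2,\ \xi^\circ/\tau,\ \ell\Psi^*r,\ 0).
\]
By \eqref{Ts}, system \eqref{sys} holds with $\eta=R\theta c\delta\eta^\circ$. By \eqref{sc}, the first two entries of \eqref{d} are
\[
\big(1-\theta\ell sc,\ \theta(1+\ell s^2)\big)=2sc\,\big(2sc,\ c^2-s^2\big),
\]
a vector of norm $1/K(\ell)$. The other nonzero parts of \eqref{d} are $\delta\xi^\circ+(1+\ell)\theta c\delta\eta^\circ$ and $\delta\ell\Psi^*r$. Their norms are at most $16\nu$ and $2\nu$. Since $\|w\|\ge\tau^{-2}$, the equality case of Lemma~\ref{Mod} and \eqref{sig} give
\[
\sigma L\ge\frac1{(1+2\nu)(1/K(\ell)+18\nu)}\ge K(\ell)-20\nu K(\ell)^2\ge K(\ell)-\frac\ve2\ge K(\rho_0)-\ve.
\]
Here we used $\nu K(\ell)^2\le(1+\ell)^2\delta\le\ve/50$ and $\rho_0-\ell\le8\delta\rho_0\le\ve/2$.

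{\bf Step 4: far formulas.} Let $(w,\hat r)$ satisfy \eqref{sys} and $\|\Phi w+\hat r\|\le1$. By \eqref{mono}, $\la\Phi w,\hat r\ra\ge0$, so $\|\Phi w\|\le1$ and $\|\hat r\|\le1$. From \eqref{sys} and \eqref{d} we obtain
\[
\la\zeta,r\ra=\tau\la\xi,\eta\ra\ge0\qquad\mbox{and}\qquad\|\zeta+Wr\|\le1+\nu.
\]
Since $W\succeq I$, these imply
\[
\la\zeta,W^{-1}\zeta\ra\le\la\zeta+Wr,W^{-1}(\zeta+Wr)\ra\le(1+\nu)^2.
\]
The operator $W$ has eigenvalue $1$ on $(f,0,0)$ and $1+\ell$ on its orthogonal complement. Thus $|\la\zeta_0,f\ra|\le1+\nu$ and $\delta\|\zeta\|\le\delta(1+\nu)\sqrt{1+\ell}\le2\nu$.

If $|\la r_0,f\ra|\le\delta$, then
\[
\|\zeta_0\|\le\|\zeta\|\le\|\zeta+(1+\ell)r\|\le\|\zeta+Wr\|+\ell\delta\le1+2\nu.
\]
Otherwise \eqref{sw}, applied to $(\tau^2v,\tau\xi)$, gives $|\alpha(\zeta_0)|\le\delta\|\zeta\|\le2\nu$. Then
\[
\|\zeta_0\|\le|\la\zeta_0,f\ra|+|\la\zeta_0,f'\ra|\le1+3\nu.
\]
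In both cases \eqref{wb} yields $\tau^2\|w\|\le1+6\nu$. By Lemma~\ref{Mod} and \eqref{sig},
\[
\sigma L\le(1+8\nu)(1+6\nu)\le1+15\nu\le1+\ve.\qedhere
\]
\end{proof}

\begin{Theorem}[Hardness for group Lasso problems]\label{HardG}
Fix rational $\rho_0>0$ and $\ve\in(0,1)$ with $1+\ve<K(\rho_0)-\ve$. Among group Lasso instances with $\rho\le\rho_0$, it is NP-hard to distinguish $\sigma L\le1+\ve$ from $\sigma L\ge K(\rho_0)-\ve$. This remains true when all groups have size at most two and $\Phi$ is injective with condition number bounded by a constant depending only on $\rho_0$ and $\ve$.
\end{Theorem}
\begin{proof}
We construct a model with $C=15$ for the value $\ell$ in \eqref{ell}. Take $n=N$, $n'=N+2$ and $(E,a,a')=(E_0,a_0,a_0')$ from Lemma~\ref{Core}. The coordinates of the first two factors are singleton groups, with $(\ox_j,\oy_j)=(1,1)$ in the first factor and $(\ox_j,\oy_j)=(0,1)$ in the second. The remaining groups pair the $j$th coordinates of the third and fourth factors, with $\ox_J=(0,\ell)$ and $\oy_J=(0,1)$.

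The formula for $\nabla\prox$ gives {\bf(M1)}, with $P_0$ ranging over all diagonal matrices with entries in $\{0,1\}$. Hence {\bf(M2)} follows from Lemma~\ref{Core}{\bf(i)} and {\bf(ii)}. For $(\xi,\eta)$ as in {\bf(M3)}, we have $\xi_j\eta_j=0$ for all $j$. Expanding $\xi=\Pi\xi+\Pi^\perp\xi$ and $\eta=\Pi^\perp\eta+\Pi\eta$ and using the Cauchy--Schwarz inequality, we get
\[
\sum_j|(\Pi\xi)_j(\Pi^\perp\eta)_j|\le2\omega+\omega^2\le3\sqrt\omega.
\]
Lemma~\ref{Core}{\bf(iii)} now gives {\bf(M3)}. Theorem~\ref{Red} and H\aa stad's theorem complete the proof.
\end{proof}

\begin{Remark}[Comparison with tilt stability]
The criterion in \cite{N24} is derived from tilt stability, and for the group Lasso the two kinds of stability are equivalent. Their moduli behave differently. Let $\Phi$ be injective. A tilt perturbation is added directly to the right side of \eqref{normal}, so the argument of Lemma~\ref{Mod} gives the tilt modulus as $\max_{P\in\PP}\|PM_P^{-1}\|$. For invertible $P$ we have $PM_P^{-1}=(G+P^{-1}-I)^{-1}$. By continuity, $PM_P^{-1}$ is positive semidefinite and monotone in $P$ on $0\preceq P\preceq I$. For the group Lasso, $\PP$ has a largest element, obtained by choosing the block $\oy_J\oy_J^T$ wherever there is a choice. The tilt modulus is thus the largest eigenvalue of one explicit matrix, even on the instances of Theorem~\ref{HardG}.\hfill$\triangle$
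\end{Remark}

\section{Optimality of the estimates for nuclear norm minimization problems}

For the nuclear norm, the coordinatewise relations $\xi_j\eta_j=0$ are no longer available. We replace them by a constraint on the eigenvalues of a matrix product. The symbol $\circ$ denotes the entrywise product.

\begin{Lemma}[A trace inequality]\label{Tr}
Let $\lambda_1,\ldots,\lambda_k$ be nonzero real numbers. Define a symmetric matrix $\Omega$ by $\Omega_{ij}=1$ if $\lambda_i,\lambda_j>0$, by $\Omega_{ij}=0$ if $\lambda_i,\lambda_j<0$, and by $\Omega_{ij}=\lambda_i/(\lambda_i-\lambda_j)$ if $\lambda_i>0>\lambda_j$. For $H\in\mathbb S^k$, the matrices $X=\Omega\circ H$ and $Y=H-X$ satisfy
\begin{equation}\label{trace}
\tr\big((XY)^2\big)\le\big(\tr(XY)\big)^2.
\end{equation}
\end{Lemma}
\begin{proof}
List the positive $\lambda_i$ first. Then
\[
X=\begin{pmatrix}*&B\\B^T&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&D_1BD_2\\D_2B^TD_1&*\end{pmatrix},
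\]
where $D_1=\Diag(1/\lambda_i\mid\lambda_i>0)$ and $D_2=\Diag(-\lambda_j\mid\lambda_j<0)$. The product $XY$ is block upper triangular, with diagonal blocks $(BD_2B^T)D_1$ and $(B^TD_1B)D_2$. Each block is a product of two positive semidefinite matrices. Hence all eigenvalues of $XY$ are real and nonnegative, which implies \eqref{trace}.
\end{proof}

\begin{Theorem}[Hardness for nuclear norm minimization problems]\label{HardN}
Fix $\rho_0$ and $\ve$ as in Theorem~\ref{HardG}. Among nuclear norm instances with $\rho\le\rho_0$, it is NP-hard to distinguish $\sigma L\le1+\ve$ from $\sigma L\ge K(\rho_0)-\ve$. This remains true when $\ox$ has rank two and $\Phi$ is injective with condition number bounded by a polynomial in $\dim\XX$.
\end{Theorem}
\begin{proof}
By Theorem~\ref{Red}, it suffices to construct a model with $C=16N$, where $N,E_0,a_0,a_0'$ come from Lemma~\ref{Core}. Put $n=4N^2$, $n_1=2N+2$, $n_2=n_1+n+2$, and
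\[
\ox=\big(\Diag(\ell,\ell,0,\ldots,0)\ \ 0\big),\qquad\oy=\big(I_{n_1}\ \ 0\big).
\]
Then $\gamma=0$ and $\VV=\{(H\ \ 0)\mid H\in\mathbb S^{n_1}\}$. The first factor of $\XX$ consists of the entries $(1,1)$ and $(2,2)$. The second is the $2N\times2N$ block with row and column indices $3,\ldots,n_1$. The third consists of the last $n+2$ entries of the first row, and the fourth contains all remaining entries.

Index the second factor by $1\le i,j\le2N$ and write $j'=2N+1-j$. For $\xi\in\R^N$, let $\iota(\xi)$ have the entry $\xi_j$ at positions $(j,j')$ and $(j',j)$ for $j\le N$, and zeros elsewhere. Define $a=\iota(a_0)/2$, $a'=\iota(a_0')/2$ and
\[
E=\big\{X\in\mathbb S^{2N}\ \big|\ X_{ij}=0\ \mbox{ for }i+j>2N+1,\ \ (X_{jj'})_{j\le N}\in E_0\big\}.
\]
Then
\[
E^\perp\cap\mathbb S^{2N}=\big\{Y\in\mathbb S^{2N}\ \big|\ Y_{ij}=0\ \mbox{ for }i+j<2N+1,\ \ (Y_{jj'})_{j\le N}\in E_0^\perp\big\}.
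\]

{\bf Verification of (M1).} Every ordered SVD of $\bar z=\ox+\oy$ has $U=\Diag(U_1,U_2)$ and $V=\Diag(U_1,U_2,V_3)$, where $U_1$ has order $2$ and $U_2$ has order $2N$. As in Lemma~\ref{Str}, each $P\in\PP$ has an eigenbasis \eqref{eig} built from such a pair. Hence $P$ is the identity on symmetric matrices supported in the leading $2\times2$ block. It is multiplication by $\ell/(1+\ell)$ on the last $n+2$ entries of the first two rows. The second factor is spanned by eigenvectors. So the first three factors are invariant, and the fourth is invariant because $P$ is self-adjoint.

{\bf Verification of (M2).} Take $\xi^\circ=\iota(\xi)$ and, for a satisfiable formula, $\eta^\circ=\iota(\eta)$, with $\xi,\eta$ from Lemma~\ref{Core}. Their norms are at most $5\sqrt2<8$, and $\la a,\xi^\circ\ra=\la a',\eta^\circ\ra=1$. Obtain $z_k$ from $\bar z$ by changing the diagonal entries $j$ and $j'$ of the second factor to $1+1/k$ if $\xi_j\ne0$, and to $1-1/k$ otherwise. By \eqref{eig}, $\nabla\prox(z_k)$ fixes $\xi^\circ$ and annihilates $\eta^\circ$. Any cluster point $P$ of these operators is as required.

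{\bf Verification of (M3).} By \eqref{eig}, $P_0$ annihilates antisymmetric matrices. On $\mathbb S^{2N}$ it is a limit of operators
\[
H\mapsto U_2\big(\Omega\circ(U_2^THU_2)\big)U_2^T,
\]
with $\Omega$ as in Lemma~\ref{Tr} for $\lambda_i=s_{i+2}(z_k)-1$, where $z_k$ is a sequence defining $P$. Let $(X,Y)\in\Gamma_0$ satisfy the bounds in {\bf(M3)}. Then $X$ is symmetric. Replacing $Y$ by its symmetric part preserves membership in $\Gamma_0$, the bounds, and the value $\la a',\Pi^\perp Y\ra$. We may therefore assume that $Y$ is symmetric. Inequality \eqref{trace} is preserved by orthogonal conjugation, positive scaling of $Y$, and limits, so it holds for $(X,Y)$.

Put $X^0=\Pi X$ and $Y^0=\Pi^\perp Y$, and let $\xi\in E_0$ and $\eta\in E_0^\perp$ be given by $\xi_j=X^0_{jj'}$ and $\eta_j=Y^0_{jj'}$. A product $X^0_{ik}Y^0_{kj}$ can be nonzero only if $j'\le k\le i'$. Thus $X^0Y^0$ is upper triangular, and its diagonal lists each number $\xi_j\eta_j$ twice.

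The matrix $\Delta=XY-X^0Y^0$ satisfies $\|\Delta\|\le3\omega$. We also have $\|X^0Y^0\|\le1$ and
\[
|\tr(XY)|=|\la\Pi X,\Pi Y\ra+\la\Pi^\perp X,\Pi^\perp Y\ra|\le2\omega.
\]
By \eqref{trace},
\[
2\sum_{j=1}^N(\xi_j\eta_j)^2=\tr\big((XY)^2\big)-2\tr(X^0Y^0\Delta)-\tr(\Delta^2)\le4\omega^2+6\omega+9\omega^2\le19\omega.
\]
Lemma~\ref{Core}{\bf(iii)} and the Cauchy--Schwarz inequality give
\[
|\la a,X^0\ra\la a',Y^0\ra|=|\la a_0,\xi\ra\la a_0',\eta\ra|\le5\sqrt{10N\omega}\le16N\sqrt\omega.\qedhere
\]
\end{proof}

The instances in Theorems~\ref{HardG} and \ref{HardN} show, without any complexity assumption, that both constants in \eqref{Main} are best possible for both regularizers. They also determine the approximation threshold. Say that an algorithm has {\em ratio} $\kappa$ if it returns a number $\hat L$ with $L\le\hat L\le\kappa L$.

\begin{Corollary}[Exact approximation threshold]\label{Thr}
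Let $g$ be the $\ell_1/\ell_2$ norm or the nuclear norm, and fix a rational $\rho_0>0$.
\begin{itemize}
\item[{\bf(i)}] On instances with $\rho\le\rho_0$, every constant ratio $\kappa>K(\rho_0)$ is attained in polynomial time.
\item[{\bf(ii)}] On the same instances, no constant ratio $\kappa<K(\rho_0)$ is attained in polynomial time unless ${\rm P}={\rm NP}$.
\item[{\bf(iii)}] Without a bound on $\rho$, the ratio $2^{\dim\XX}$ is not attained in polynomial time unless ${\rm P}={\rm NP}$.
\end{itemize}
\end{Corollary}
\begin{proof}
A rational basis of $\VV$ is computable in polynomial time. This is clear for the group Lasso. For the nuclear norm, \eqref{cone} shows that $\VV$ is the solution space of the linear equation $\oy X^T\oy=X$. Hence $\sigma^2$ is the least eigenvalue of a rational positive definite pencil, and it can be approximated to any fixed relative accuracy in polynomial time. Now {\bf(i)} follows from Theorem~\ref{Est}.

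For {\bf(ii)}, choose $\ve$ with $\kappa(1+\ve)<K(\rho_0)-\ve$. A sufficiently accurate value of $\sigma\hat L$ then separates the two cases of \eqref{gap}. For {\bf(iii)}, note that in both models $\dim\XX$ depends only on the formula and is polynomial in its size. Apply Theorem~\ref{Red} with $\ve=1/2$ and $\rho_0=4^{\dim\XX+3}$. This number has polynomial bit length, and $K(\rho_0)\ge4\cdot2^{\dim\XX}$.
\end{proof}

\begin{Remark}[Perturbations of $\mu$]
The hardness statements also hold for the modulus $L'$ of $S$ with respect to $(b,\mu)$ in the Euclidean norm. Put $r(b,\mu)=(b-\Phi S(b,\mu))/\mu$, which is locally Lipschitz. The optimality condition gives $S(b,\mu)=S(b+(\bar\mu-\mu)r(b,\mu),\bar\mu)$ near $(\bar b,\bar\mu)$. Thus
\[
L\le L'\le L\sqrt{1+\|r(\bar b,\bar\mu)\|^2}.
\]
Passing to $(t\Phi,t\bar b,t^2\bar\mu)$ divides $r(\bar b,\bar\mu)$ by $t$ and preserves $\rho$, $\sigma L$ and the condition number. A value of $t$ with polynomial bit length therefore brings $L'/L$ within any fixed distance of $1$.\hfill$\triangle$
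\end{Remark}

We close with the second question from the Introduction, whose solution is independent of the preceding results. Nghia proved the following inequality with $5$ in place of $2$ \cite[Lemma~4.2]{N24}. He conjectured the constant $2$ and reported that it holds for $2\times2$ matrices and for some special subgradients \cite[Remark~4.3]{N24}.

\begin{Theorem}[Sharp quadratic growth of the nuclear norm]\label{Growth}
Let $\oy\in\partial\|\ox\|_*$, let $p$ be the number of singular values of $\oy$ equal to $1$, and let $\gamma$ be as in \eqref{rho}. For every nonzero $X\in\R^{n_1\times n_2}$,
\begin{equation}\label{QG}
\|X\|_*-\|\ox\|_*-\la\oy,X-\ox\ra\ge\frac{1-\gamma}{2\|X\|_*}\Big[\dist\big(X;(\partial\|\cdot\|_*)^{-1}(\oy)\big)\Big]^2.
\end{equation}
Whenever $0<p<n_2$, the constant $(1-\gamma)/2$ cannot be increased.
\end{Theorem}
\begin{proof}
We may assume that $U$ and $V$ in \eqref{cone} are identity matrices. Write $\mathcal C$ for that cone. Since $\|\ox\|_*=\la\oy,\ox\ra$, both sides of \eqref{QG} are positively homogeneous in $X$. It thus suffices to prove
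\[
\la\oy,X\ra+\frac{1-\gamma}2\dist(X;\mathcal C)^2\le1\qquad\mbox{for }\|X\|_*\le1.
\]
The left side is convex in $X$, so we may take $X=uv^T$ with unit vectors $u,v$. Split $u=(u',u'')$ and $v=(v',v'')$ after $p$ coordinates, and put $t=\la u',v'\ra$ and $\beta=\|v'\|^2$. Since $t+\|u''\|\|v''\|\le1$, we have
\[
1-\la\oy,uv^T\ra\ge1-t-\gamma\|u''\|\|v''\|\ge(1-\gamma)(1-t).
\]
The matrix with leading block $v'(v')^T$ and zeros elsewhere belongs to $\mathcal C$. Since $2t\le2\sqrt\beta\le1+\beta$, we get
\[
\dist(uv^T;\mathcal C)^2\le1-2t\beta+\beta^2=2(1-t)-(1-\beta)(1+\beta-2t)\le2(1-t).
\]
The last two displays prove \eqref{QG}.

For sharpness, let $v=e_1\cos\vartheta+e_{p+1}\sin\vartheta$ with small $\vartheta>0$. If $0<p<n_1$, define $u$ by the same formula. For $X=uv^T$, the left side of \eqref{QG} is $(1-\gamma)\sin^2\vartheta$ and the squared distance is $1-\cos^4\vartheta$. If $p=n_1<n_2$, then $\gamma=0$, and $u=e_1$ gives the values $1-\cos\vartheta$ and $\sin^2\vartheta$. In both cases the quotient tends to $(1-\gamma)/2$ as $\vartheta\to0$.
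\end{proof}

\section{Conclusion}

For the group Lasso and the nuclear norm, the restricted singular value behind Nghia's criterion determines the Lipschitz modulus with respect to the observation up to the factor $K(\rho)$. On instances with $\rho\le\rho_0$, no polynomial-time algorithm attains a constant ratio below $K(\rho_0)$ unless ${\rm P}={\rm NP}$. This is a worst-case statement. Our instances violate strict complementarity, as they must: when $\ox+\oy$ is regular and $\Phi$ is injective, the modulus is the norm of a single Jacobian.

For the nuclear norm, our bound on the condition number of the hard instances grows polynomially with the dimension, because we pass from the trace inequality \eqref{trace} to an $\ell_1$ estimate. We do not know whether this bound can be made independent of the dimension, as it is for the group Lasso.

\begin{thebibliography}{99}
\small
\bibitem{BBH23} A. Berk, S. Brugiapaglia, and T. Hoheisel: LASSO reloaded: a variational analysis perspective with applications to compressed sensing, {\em SIAM J. Math. Data Sci.}, {\bf 5}, 1102--1129, 2023.

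\bibitem{B97} R. Bhatia: {\em Matrix Analysis}, Springer, New York, 1997.

\bibitem{CST13} E. J. Cand\`es, C. A. Sing-Long, and J. D. Trzasko: Unbiased risk estimates for singular value thresholding and spectral estimators, {\em IEEE Trans. Signal Process.}, {\bf 61}, 4643--4657, 2013.

\bibitem{CHNS24} Y. Cui, T. Hoheisel, T. T. A. Nghia, and D. Sun: Lipschitz stability of least-squares problems regularized by functions with $\mathcal C^2$-cone reducible conjugates, arXiv:2409.13118, 2024.

\bibitem{EDA24} J. M. Everink, Y. Dong, and M. S. Andersen: The geometry and well-posedness of sparse regularized linear regression, arXiv:2409.03461, 2024.

\bibitem{GO22} H. Gfrerer and J. V. Outrata: On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, {\em J. Math. Anal. Appl.}, {\bf 508}, 125895, 2022.

\bibitem{H01} J. H\aa stad: Some optimal inapproximability results, {\em J. ACM}, {\bf 48}, 798--859, 2001.

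\bibitem{HJ13} R. A. Horn and C. R. Johnson: {\em Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{LLY26} X. Li, K. Liu, and K. You: APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs, arXiv:2606.03862, 2026.

\bibitem{N24} T. T. A. Nghia: Geometric characterizations of Lipschitz stability for convex optimization problems, arXiv:2402.05215, 2024.

\bibitem{SHN26} L. Smulansky, T. Hoheisel, and T. T. A. Nghia: Stability results for regularized least-squares problems via generalized Hessian expressions and monotone generalized equations, arXiv:2606.00526, 2026.

\bibitem{S06} D. Sun: The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications, {\em Math. Oper. Res.}, {\bf 31}, 761--776, 2006.

\bibitem{T99} L. Tun\c cel: Approximating the complexity measure of Vavasis--Ye algorithm is NP-hard, {\em Math. Program.}, {\bf 86}, 219--223, 1999.

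\bibitem{VDFPD17} S. Vaiter, C. Deledalle, J. Fadili, G. Peyr\'e, and C. Dossal: The degrees of freedom of partly smooth regularizers, {\em Ann. Inst. Statist. Math.}, {\bf 69}, 791--832, 2017.
\end{thebibliography}
\end{document}
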